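# Tight Bounds for Geometric-Series Acceleration of Value Iteration in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound value iteration (SVI) handles probabilistic cycles by assuming a common bound on the unknown values and summing a geometric series. It has recently been extended to stochastic games and equipped with local bounds, with the aim of combining it with bounded value iteration. We determine how much such combinations can gain. We consider all schemes built from Bellman updates, deflating, and geometric series over arbitrary sets of states, where each series uses at most $d$ constant bounds and series are not nested. On games with absorption time at most $T$ and at most $\nu$ disjoint cycles, their optimal worst-case number of iterations is $T^{1-1/\lceil \nu/d\rceil}$, up to factors independent of $T$. The lower bound holds for Markov chains, at constant precision, and with arbitrarily many series running in parallel. The upper bound holds for all turn-based reachability games, including those with end components. For $d=1$, the setting of SVI, we give an explicit algorithm with the optimal exponent. The existing algorithms need $\Omega(T)$ iterations already for $\nu=1$.

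**Keywords:** stochastic games, value iteration, lower bounds, verification

## 1. Introduction

**Bounded value iteration (BVI)** approximates reachability probabilities from below and above [HM18, KKKW18]. On a Markov chain with expected absorption time $T$, it reaches precision $\varepsilon$ in $O(T\log(1/\varepsilon))$ iterations. Probabilistic cycles can make $T$ very large even in a tiny model.

**Sound value iteration (SVI)** [QK18] addresses this problem. Suppose that a single state reaches the target with probability $r$ and returns to itself with probability $q$. SVI sums the geometric series and obtains the value $r/(1-q)$ in one iteration, however close $q$ is to $1$. With several states, it sums the series for one bound shared by all of them.

Azeem, Křetínský and Weininger [AKW] extend SVI to stochastic games (SG) and to end components (ECs). They also propose a topological variant, in which a bound is shared by only a part of the state space. Their longer-term goal is to bring this treatment of cycles into BVI.

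There is much freedom in pursuing that goal. One can sum series over any subsets of states, delay updates, feed improved bounds into running computations, or keep several bounds per series. In this paper, **we determine the worst-case gain from all these options together**. We formalize them as *$d$-schemes*, in which each series assumes constant bounds on at most $d$ blocks of states, and its result is used elsewhere only after the assumption has been verified.

**Our contribution** has three parts. Let $\nu$ bound the number of pairwise disjoint cycles.

- **Lower bound.** For all sufficiently large $T$, there is a Markov chain with $\nu$ undecided states on which every $d$-scheme needs $\Omega(T^{1-1/\lceil\nu/d\rceil})$ iterations for constant precision (Theorem 4.1). For fixed $d$, chains with $O(\log T)$ states limit the gain over BVI to a polylogarithmic factor (Corollary 4.4).
- **Matching upper bound.** On every SG with $n$ undecided states, some $d$-scheme needs only $\mathrm{poly}(n/\varepsilon)\cdot T^{1-1/\lceil\nu/d\rceil}$ iterations (Theorem 5.1).
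- **Algorithm.** For $d=1$, an explicit algorithm attains this exponent without knowing $T$ or $\nu$ (Theorem 5.6). SVI and its topological variant have exponent $1$ even for $\nu=1$ (Example 3.1).

Thus, with one bound per series, the best worst-case dependence on $T$ is constant for one cycle, $\sqrt T$ for two, and $T^{2/3}$ for three.

**Related work.** Exponential lower bounds are known for specific variants of value iteration; see [HM18] and the discussion in [CJSS25]. Lower bounds for classes of methods satisfying a span condition appear in [GG23, LR25]. Their instances have at least as many states as iterations, whereas ours have a fixed number of states. We know of no earlier lower bound for the class considered here.

Our rule for verifying a bound abstracts the argument of [QK18] and the verification of guesses in [HK20, CJSS25]. The lower bound does not apply to the *nested* guesses of [CJSS25], to guesses of arbitrary vectors [HK20], to additive corrections of the current vector [BC89, Ber95], or to direct equation solving. Our chain combines reset transitions, as in [HM18], with widely spread holding times, as in the trap model of [Bou92].

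Section 2 fixes notation and Section 3 defines the schemes. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

## 2. Preliminaries

An SG has a finite set $S$ of states, each owned by Maximizer or Minimizer, finitely many actions per state, transition probabilities $\delta(s,a,s')$, and a target set $F$. The *value* $V(s)$ is the probability of reaching $F$ under optimal play. Both players have optimal memoryless deterministic strategies [Con92].

Let $Z$ be the set of states of value $0$, which is computable by graph analysis. We make $F\cup Z$ absorbing. The *undecided* states are $S^?=S\setminus(F\cup Z)$, and $n=|S^?|$. We use two further parameters.

- A *cycle* is a directed cycle of positive-probability transitions within $S^?$, self-loops included. The number $\nu\ge1$ bounds the number of pairwise vertex-disjoint cycles.
- The number $T\geq 1$ bounds the *absorption time*. This is the largest expected time to reach $F\cup Z$, over all initial states and all pairs of memoryless deterministic strategies that reach $F\cup Z$ almost surely from every state.

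### 2.1 Value iteration and deflating

A *vector* is a function $f\colon S\to\mathbb R$ equal to $1$ on $F$ and $0$ on $Z$. Arithmetic on vectors and inequalities between them refer to $S^?$ only. We write $f(s,a)=\sum_{s'}\delta(s,a,s')f(s')$. The Bellman update $\mathcal Bf(s)$ is $\max_a f(s,a)$ at Maximizer states and $\min_a f(s,a)$ at Minimizer states. The value is the least vector with entries in $[0,1]$ satisfying $\mathcal Bf\le f$, and $\mathcal BV=V$.

An *EC* is a nonempty set $E\subseteq S^?$ in which every state has an action staying in $E$, and which is strongly connected under such actions. Its *best exit* $\mathrm{bexit}_f(E)$ is the largest $f(s,a)$ over Maximizer's actions that can leave $E$. *Deflating* [KKKW18] uses the inequality $V\le\mathrm{bexit}_V(E)$ on $E$. To see it, cap $V$ on $E$ at $\mathrm{bexit}_V(E)$; the resulting vector still satisfies $\mathcal Bf\le f$. An exit exists, since otherwise we could cap at $0$.

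We combine a Bellman update with deflating of all ECs:

$$
\Phi f(s)=\min\Big\{f(s),\ \mathcal Bf(s),\ \min_{\text{EC }E\ni s}\mathrm{bexit}_f(E)\Big\}.
$$

The operator $\Phi$ is monotone, and

$$
\Phi V=V,\qquad \Phi f\le f,\qquad \Phi(f+\eta)\le\Phi f+\eta\quad(\eta\ge0).\tag{1}
$$

It can be evaluated with polynomially many operations by a version of the best-exit recursion of [AKW]. For a threshold $\beta$, repeatedly compute the maximal ECs and delete each Maximizer state with an exit of $f$-value above $\beta$. An EC with best exit at most $\beta$ never loses a state, and all ECs that are maximal at the end have this property. It suffices to try the numbers $f(s,a)$ as thresholds.

### 2.2 Sound value iteration in Markov chains

Let $\mathsf{reach}^k_s$ be the probability of reaching $F$ from $s$ within $k$ steps, and $\mathsf{stay}^k_s$ the probability of remaining in $S^?$. Starting from the constant vector $\theta$, Bellman updates give

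$$
\mathcal B^k\theta=\mathsf{reach}^k+\theta\cdot\mathsf{stay}^k .
$$

Once all staying probabilities are below $1$, the largest and smallest ratios $\mathsf{reach}^k_s/(1-\mathsf{stay}^k_s)$ bound all values in $S^?$ from above and below [QK18, Theorem 1]. SVI keeps the best such bounds $\mathsf u_k$ and $\mathsf l_k$. It stops when $\mathsf{stay}^k_s(\mathsf u_k-\mathsf l_k)<2\varepsilon$ for all $s$.

## 3. Sound value iteration with local bounds

### 3.1 Why one bound per component is not enough

**Example 3.1.** Let $0<q<1/3$. State $s_1$ moves to $s_2$ with probability $2q$, moves to the sink with probability $q$, and otherwise stays. State $s_2$ moves to the target or to $s_1$, each with probability $1/2$. The values are $1/2$ and $3/4$, the absorption time is $T=1+1/(2q)$, and $\nu=1$.

Valid global bounds differ by at least $1/4$. Moreover, $\mathsf{stay}^k_{s_1}\ge1-3qk$, with or without delays. For $\varepsilon=1/16$, SVI therefore needs more than $(T-1)/3$ iterations. The topological variant behaves identically because $S^?$ is strongly connected.

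In contrast, assume only that $V(s_1)\le\theta$. Two updates then bound $V(s_1)$ by $\theta+2q(\tfrac12-\theta)$, which confirms every $\theta>1/2$.

### 3.2 Schemes

The example suggests allowing assumptions on arbitrary sets. A *$d$-hypothesis* is a function $h$ from a subset $\operatorname{dom}h\subseteq S^?$ to $\mathbb R$ that takes at most $d$ values. Its level sets are its *blocks*. Each block corresponds to one vector of staying probabilities. We write $f\wedge h$ for the vector equal to $\min(f,h)$ on $\operatorname{dom}h$ and to $f$ elsewhere.

The judgement $h\vdash_t f$ says that, assuming $V\le h$, the bound $V\le f$ is available after $t$ rounds. We omit $h$ when its domain is empty.

**Definition 3.2.** Judgements are derived by finitely many applications of the following rules, using only $d$-hypotheses.

| Rule | Premises | Conclusion |
|---|---|---|
| Start | none | $h\vdash_0 \mathbf 1\wedge h$ |
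| Combine | $h\vdash_t f$, $\ h\vdash_t g$, $\ f'\ge\min(f,g)$ | $h\vdash_t f'$ |
| Import | $\vdash_t f$ | $h\vdash_t f$ |
| Update | $h\vdash_t f$ | $h\vdash_{t+1}\Phi f$ |
| Close | $h\vdash_t f$, $\ f<h$ on $\operatorname{dom}h$ | $\vdash_t f$ |

Lower bounds are derived by the mirror rules: apply the same rules to $1-V$, exchanging the players and the roles of $F$ and $Z$, and omit deflating.

A *$d$-scheme* is an algorithm whose bounds after $t$ iterations are unconditional bounds derivable in $t$ rounds, or limits of such bounds.

Since $\Phi f\le f$, judgements remain available in later rounds. Only Update costs a round. Any number of hypotheses may be processed in parallel, and nothing is charged for choosing them.

**Lemma 3.3.** *If $\vdash_t f$, then $V\le f$. The mirror statement holds for lower bounds.*

*Proof.* Let $\eta_h\ge0$ be the least number with $V\le h+\eta_h$ on $\operatorname{dom}h$. We show by induction on derivations that $h\vdash_t f$ implies $V\le f+\eta_h$. Start, Combine and Import are immediate, and Update follows from monotonicity and (1).

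For Close, suppose $\eta_h>0$ and choose $s$ with $V(s)=h(s)+\eta_h$. Then $V(s)\le f(s)+\eta_h<V(s)$, a contradiction. Hence $\eta_h=0$.

The mirror argument is identical, using $\mathcal BV=V$. ∎

**Remark 3.4.** On Markov chains, the algorithms discussed above are $1$-schemes.

- BVI uses only the empty hypothesis.
- SVI uses the constant hypotheses $\theta$ on $S^?$, for all $\theta$ simultaneously. The inequality $\mathsf{reach}^k+\theta\cdot\mathsf{stay}^k<\theta$ holds exactly when $\theta$ exceeds all ratios. Thus Close yields the SVI bound in the limit $\theta\downarrow\mathsf u_k$.
- The topological variant restricts the hypothesis to the states reachable from a given state.
- A delay action [AKW] retains an old entry, which Combine permits.

## 4. The lower bound

**Theorem 4.1.** *Let $1\le d\le n$, $p=\lceil n/d\rceil$, $K=100n^{2d-1}$ and $T\ge nK^n$. There is a Markov chain with $n$ undecided states, no ECs, absorption time at most $T$, and a state $1$ of value $1/2$, with the following property. If $\vdash_t f$ is derivable with $d$-hypotheses and*

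$$
t\le\frac{T^{1-1/p}}{3072\,n^{2d+1}K^{d-1}},
$$

*then $f(1)\ge3/4$.*

In particular, no $d$-scheme reaches a precision $\varepsilon<1/8$ within that many iterations. For $d=1$ the bound is $T^{1-1/n}/(3072n^3)$.

The chain has one self-loop on each of $n$ time scales. A hypothesis can fix the estimates of at most $d$ states accurately, since states in the same block must share a bound. Meanwhile, the chain keeps visiting slower states, whose estimates reflect older bounds. We show that these outdated estimates cancel the advantage of having started a hypothesis early.

### 4.1 The chain

Choose $R\ge1$ with $nK^nR^p=T$. Define *lifetimes* by $\ell_1=1$ and, for $1\le i\le n$,

$$
\ell_{i+1}=\begin{cases}KR\,\ell_i&\text{if }d\text{ divides }i-1,\\ K\ell_i&\text{otherwise.}\end{cases}
$$

The first case occurs $p$ times, so $\ell_{n+1}=T/n$. With $\Lambda=K^dR$, we have

$$
\ell_{i'}\le\Lambda\ell_i\quad\text{whenever } i'\le i+d,
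\qquad\text{and}\qquad \Lambda\le K^{d-1}T^{1/p}.\tag{2}
$$

The second inequality follows from $\Lambda^p=K^{dp-n}\ell_{n+1}\le K^{d-1}T$.

The undecided states are $1,\dots,n$. The target is $n+1$, and there is one sink. Put $b=n/\ell_{n+1}$. For $2\le i\le n$, define a distribution on $i+1,\dots,n+1$ by

$$
\mu(i,i+1)=1-\frac{n-i}{n^2},\qquad \mu(i,i')=\frac1{n^2}\quad(i'\ge i+2).
$$

The transitions are as follows.

- State $1$ moves to each $i\in\{2,\dots,n+1\}$ with probability $1/\ell_i$ and to the sink with probability $b$. Otherwise it stays.
- State $i\in\{2,\dots,n\}$ stays with probability $1-1/\ell_i$ and moves to each $i'>i$ with probability $\mu(i,i')/\ell_{i'}$. Otherwise it returns to $1$.

These are valid probabilities because $\ell_{i+1}\ge100n\,\ell_i$, and they are rational if $R$ is. Every undecided state has a transition to the target, so there are no ECs and $\Phi f=\min(f,\mathcal Bf)$.

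Define $w(1)=0$ and $w(i)=\ell_i/\ell_{n+1}$ for $2\le i\le n+1$.

**Lemma 4.2.** *For $c\in[0,1]$, the vector $Y=c+(1-c)w$ satisfies*

$$
\mathcal BY(1)=Y(1)+(1-2c)b,\qquad \mathcal BY(i)=Y(i)\quad(2\le i\le n).\tag{3}
$$

*Moreover, $V(1)=1/2$, and the absorption time is at most $T$.*

*Proof.* After one step from $i\ge2$, the expectation of $w$ is

$$
\frac{\ell_i-1}{\ell_{n+1}}+\sum_{i'>i}\frac{\mu(i,i')}{\ell_{n+1}}=w(i).
$$

From state $1$, we have $\sum_{i\ge2}w(i)/\ell_i=b$, and the sink has probability $b$. This proves (3). Hence $c=1/2$ gives the unique fixpoint $V$. It also follows that $w(i)$ is the probability of reaching the target before state $1$.

Let $e_i$ be the expected time from $i\ge2$ to $\{1,n+1\}$. Then

$$
\frac{e_i}{\ell_i}=1+\sum_{i<i'\le n}\mu(i,i')\frac{e_{i'}}{\ell_{i'}},
$$

so $e_i\le(n-i+1)\ell_i$ by downward induction.

A step from state $1$, together with the excursion it may start, has expected duration at most $1+\sum_{i=2}^n(n-i+1)\le n^2$. It ends in absorption with probability $2b$. The expected absorption time from $1$ is therefore at most $n^2/(2b)=T/2$. Starting elsewhere adds at most $n\ell_n\le T/2$. ∎

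### 4.2 A slowly moving barrier

Set

$$
M=3n^{2d-2},\qquad v=64n\Lambda Mb,\qquad N=\frac1{16v}=\frac{\ell_{n+1}}{3072\,n^{2d}\Lambda}.
$$

By (2), $N$ is at least the bound in Theorem 4.1. For integers $0\le t\le N$, define

$$
c_t=\tfrac78-2vt\in[\tfrac34,\tfrac78],\qquad Y_t=c_t+(1-c_t)w.
$$

We shall prove that no bound derived in $t$ rounds falls below $Y_t$. The next lemma provides the corresponding barrier under a hypothesis. Its index $u$ counts rounds backwards from $t$.

**Lemma 4.3.** *Let $t\le N$ and $A\subseteq\{1,\dots,n\}$ with $1\le|A|\le d$. There are vectors $X_0,\dots,X_t$ such that*

- *(a) $Y_t\le X_u\le Y_{t-u}$;*
- *(b) $X_u(i)\le Y_t(i')$ whenever $i\le i'$ and $i'\in A$;*
- *(c) $X_u\le\Phi X_{u+1}$ for $u<t$.*

*Proof.* **Construction.** Let $j=\min A$. Call a state $i\in\{j+1,\dots,n+1\}$ *free* if $i\notin A$. For $i=j$, and for free $i\le n$, let $i^+$ be the next free state. At most $d-1$ states of $A$ lie above $j$, so $i^+\le i+d$.

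Assign weights to the free states by $m_{j^+}=1$ and $m_{i^+}=m_i/\mu(i,i^+)$. At most $d-1$ of the factors $1/\mu(i,i^+)$ equal $n^2$. There are at most $n-1$ other factors, each at most $(1-1/n)^{-1}$. Hence $m_i\le M$.

Define

$$
\lambda(u)=\min\Big(\frac{2nu}{\ell_j},\frac18\Big),\qquad
\varphi(u)=2b\Big(1+\sum_{i=1}^n\min\Big(\frac{2u}{\ell_i},\frac1n\Big)\Big).
$$

Note that $2b\le\varphi(u)\le4b$. We put $X_u=Y_t+\psi_u$, where

$$
\psi_u(i)=\begin{cases}
\lambda(u)\,\big(w(j)-w(i)\big)&\text{if }i\le j,\\
\min\big(vu,\ m_i\ell_i\varphi(u)\big)&\text{if }i\le n\text{ is free},\\
0&\text{otherwise, including absorbing states.}
\end{cases}
$$

The function $\psi_u$ is nonnegative and nondecreasing in $u$.

**Property (a).** We have $\psi_u\le vu$. For $i\le j$, this follows from $\lambda(u)w(j)\le2bu$. Since $w\le1/2$ on $S^?$, we obtain

$$
Y_{t-u}-Y_t=2vu(1-w)\ge vu\ge\psi_u .
$$

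**Property (b).** The vector $Y_t$ increases with the state index, and $X_u=Y_t$ on $A$. For $i\le j$, the inequality $\lambda(u)\le1/8\le1-c_t$ gives $X_u(i)\le Y_t(j)$. For free $i\le n$, the inequality $K-1\ge32nM$ gives

$$
\psi_u(i)\le\frac{4nM\ell_i}{\ell_{n+1}}\le\frac{(K-1)\ell_i}{8\ell_{n+1}}\le Y_t(i+1)-Y_t(i).
$$

These cases cover (b).

**Property (c).** We already know that $X_u\le X_{u+1}$. Let $P\psi(i)$ denote the expectation of $\psi$ after one step from $i$. By (3), it remains to prove

$$
P\psi_{u+1}(i)\ge\psi_u(i)\quad(2\le i\le n),\qquad P\psi_{u+1}(1)\ge\psi_u(1)+b.\tag{4}
$$

For $i=j$ or free $i\le n$, call $u$ *early for $i$* if $u+1\le\ell_i/(16n)$, and *late* otherwise. If $u$ is late, then (2) gives $u+1>\ell_{i^+}/(16n\Lambda)$. As $u+1\le N\le\ell_{n+1}/(16n\Lambda)$, this forces $i^+\le n$. It also gives $v(u+1)>4Mb\,\ell_{i^+}$. Thus

$$
u\text{ late for }i\quad\Longrightarrow\quad\psi_{u+1}(i^+)=m_{i^+}\ell_{i^+}\varphi(u+1).\tag{5}
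$$

*Case 1: $i\in A$ and $i\ge2$.* Here $\psi_u(i)=0$, so (4) holds.

*Case 2: $i\le n$ is free.* If $u$ is early for $i$, then

$$
\varphi(u+1)-\varphi(u)\ge\frac{4b}{\ell_i}\ge\frac{\varphi(u+1)}{\ell_i},
\qquad vu\le\Big(1-\frac1{\ell_i}\Big)v(u+1).
$$

Hence $\psi_u(i)\le(1-1/\ell_i)\psi_{u+1}(i)$, and the self-loop alone proves (4).

If $u$ is late, then by (5) the transition to $i^+$ contributes

$$
\mu(i,i^+)\,m_{i^+}\varphi(u+1)=m_i\varphi(u+1)\ge\psi_{u+1}(i)/\ell_i .
$$

Adding the self-loop gives $P\psi_{u+1}(i)\ge\psi_{u+1}(i)\ge\psi_u(i)$.

*Case 3: $1<i<j$.* Let $y=w(j)-w$ on $1,\dots,n+1$, and let $y=0$ at the sink. Then $\psi_{u+1}\ge\lambda(u+1)y$ everywhere, since $y\le0$ above $j$. State $i$ has no transition to the sink, so $Py(i)=y(i)$. This gives (4).

*Case 4: $i=1$.* With the same $y$, we have $Py(1)=(1-b)w(j)-b\ge y(1)-2b$. Use $\psi_{u+1}\ge\lambda(u+1)y$ at all successors except $j^+$, where $y\le0$. Since $\lambda\le1/8$, we obtain

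$$
P\psi_{u+1}(1)\ge\psi_{u+1}(1)-\frac b4+\frac{\psi_{u+1}(j^+)}{\ell_{j^+}} .
$$

If $u$ is early for $j$, then $j\ge2$ and $\psi_{u+1}(1)-\psi_u(1)=2nw(j)/\ell_j=2b$. If $u$ is late, the last term is at least $2b$ by (5). Either way, (4) follows. ∎

### 4.3 Proof of Theorem 4.1

We show by induction on derivations that $\vdash_t f$ with $t\le N$ implies $f\ge Y_t$. This suffices because $Y_t(1)\ge3/4$.

Start holds since $Y_0\le\mathbf 1$, and Combine is immediate. For Update, (3) and $b\le2v$ give $\Phi Y_t\ge Y_{t+1}$.

It remains to treat Close, with premise $h\vdash_t f$ and $\operatorname{dom}h\ne\emptyset$. Let $A$ consist of the largest state of each block of $h$, and take $X_0,\dots,X_t$ from Lemma 4.3. Let $\eta\ge0$ be the least number with $Y_t\le h+\eta$ on $\operatorname{dom}h$.

If $i$ lies in a block with largest state $i'$, then (b) gives

$$
X_u(i)\le Y_t(i')\le h(i')+\eta=h(i)+\eta .
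$$

We claim that every judgement $h\vdash_r g$ in the derivation of the premise satisfies

$$
g+\eta\ge X_{t-r}.
$$

- For Start, use the preceding inequality and $X_t\le Y_0\le\mathbf 1$.
- For Import, the induction hypothesis and (a) give $g\ge Y_r\ge X_{t-r}$.
- Combine preserves the claim.
- For Update, (1) and (c) give $\Phi g+\eta\ge\Phi X_{t-r}\ge X_{t-r-1}$.

In particular, $f+\eta\ge X_0=Y_t$. If $\eta>0$, then some $i\in\operatorname{dom}h$ has $h(i)=Y_t(i)-\eta\le f(i)$. This contradicts the condition of Close. Hence $\eta=0$ and $f\ge Y_t$. ∎

**Corollary 4.4.** *Fix $d$. For infinitely many $T$, there is a Markov chain with at most $\log_2T$ undecided states and absorption time at most $T$ on which every $d$-scheme needs $T/\mathrm{polylog}(T)$ iterations for any precision $\varepsilon<1/8$.*

*Proof.* Take $T=nK^n$. Then $n\le\log_2T$ and $T^{1/p}\le(2K)^d$, which is polynomial in $n$. Apply Theorem 4.1. ∎

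## 5. A matching upper bound for games with end components

**Theorem 5.1.** *Let an SG have $n$ undecided states, absorption time at most $T$, and at most $\nu$ disjoint cycles. Let $d\ge1$, $0<\varepsilon\le1$ and $p=\lceil\nu/d\rceil$. Using $d$-hypotheses, upper and lower bounds within $\varepsilon$ of $V$ are derivable in at most*

$$
N^*=4096\,n^3\nu\,\varepsilon^{-2}\,(8T/\varepsilon)^{1-1/p}
$$

*rounds.*

We first construct a slight over-approximation of $V$ that gains slack from every step and from every change in value. We then group the cycles at a scale where few distances between them occur. Blocks are narrow enough for a geometric series, and moving between groups gains enough slack to make progress.

### 5.1 Reduction to one player

For upper bounds, fix an optimal memoryless strategy of Minimizer. In the resulting Markov decision process (MDP), collapse each maximal EC and retain the actions that can leave it. The quotient $\mathcal M$ has no ECs and has the same values [dA97, HM18].

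The parameters do not increase. Disjoint cycles of $\mathcal M$ lift to disjoint closed walks, so there are at most $\nu$ of them. A memoryless strategy maximizing the expected absorption time in $\mathcal M$ lifts to a memoryless absorbing strategy: inside each collapsed EC, move towards the chosen exit. Lifting only adds steps. Hence the maximal expected absorption time $H$ in $\mathcal M$ satisfies

$$
0\le H\le T,\qquad H(s)\ge1+H(s,a)\quad(s\in S^?).\tag{6}
$$

Regard vectors and hypotheses on $\mathcal M$ as constant on the collapsed sets. Every retained exit belongs to Maximizer, so deflating gives

$$
\Phi f\le\Psi f:=\min(f,\mathcal B_{\mathcal M}f).\tag{7}
$$

For lower bounds, fix an optimal memoryless strategy of Maximizer. No EC remains, since its states would have value $0$. The maximal probability of reaching $Z$ is $1-V$, and (6) and (7) hold for the mirror problem. It therefore suffices to treat upper bounds in an EC-free maximizing MDP $\mathcal M$.

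### 5.2 Creating slack

Put $\rho=\varepsilon/(8T)$ and $\kappa=\varepsilon/(16n)$. The next proof uses the kinks of a concave function to control the movement of a supermartingale, as in classical upcrossing arguments.

**Lemma 5.2.** *There is a function $W$ on all states of $\mathcal M$, with $V\le W\le V+\varepsilon/2$ everywhere, such that for all $s\in S^?$ and all actions $a$,*

$$
\sum_{s'}\delta(s,a,s')\Big(W(s')+\rho+\kappa\,|W(s')-W(s)|\Big)\le W(s).\tag{8}
$$

*Proof.* Let $\tilde V=V+2\rho H$. Its entries lie in $[0,2]$, and (6) gives $\tilde V(s,a)\le\tilde V(s)-2\rho$. Define

$$
\chi(y)=y+2\kappa\sum_{x\in S^?}\big(2-|y-\tilde V(x)|\big),\qquad W=\chi\circ\tilde V.
$$

On $[0,2]$ we have $y\le\chi(y)\le y+\varepsilon/4$, which gives the bounds on $W$.

The function $\chi$ is concave with slopes in $[1/2,2]$. Both properties persist when the summand for $x=s$ is removed. Thus there is $\alpha\ge1/2$ such that, for all $s'$,

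$$
W(s')\le W(s)+\alpha\big(\tilde V(s')-\tilde V(s)\big)-2\kappa\,|\tilde V(s')-\tilde V(s)|.
$$

Use $|W(s')-W(s)|\le2|\tilde V(s')-\tilde V(s)|$ and average over $s'$. ∎

The *variation* of a path $s_0\cdots s_k$ is $\mathrm{var}=\sum_i|W(s_{i+1})-W(s_i)|$. Its *gain* is $\Gamma=k\rho+\kappa\cdot\mathrm{var}$.

**Lemma 5.3.** *Let $f$ be a vector, $c\ge0$ and $s\in S^?$. Suppose that every $k$-step path from $s$ within $S^?$ has a prefix whose last state $x$ and gain $\Gamma$ satisfy $f(x)<W(x)+c+\Gamma$. Then $\Psi^kf(s)<W(s)+c$.*

*Proof.* We use induction on $k$, for all $c$ and $s$. If $f(s)<W(s)+c$, the claim follows from $\Psi^kf\le f$. This covers $k=0$.

Otherwise, every suitable prefix has at least one step. For a successor $s'$ of $s$, put $c'=c+\rho+\kappa|W(s')-W(s)|$. If $s'$ is undecided, the induction hypothesis gives $\Psi^{k-1}f(s')<W(s')+c'$. If $s'$ is absorbing, the same inequality follows from $f(s')=V(s')\le W(s')$. Average over the successors of each action and apply (8). ∎

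### 5.3 Choosing the blocks

**Lemma 5.4.** *There are $k\in\mathbb N$, $\Delta\in(0,\varepsilon/2]$ and $d$-hypotheses $h_1,\dots,h_r$ such that $(k+n)\lceil1/\Delta\rceil\le N^*$ and $h_i\ge W$ on $\operatorname{dom}h_i$. For every $c\ge0$ and every vector $U\le W+c+\Delta$, they satisfy:*

1. *The vector $f_i=\Phi^k\big(U\wedge(h_i+c)\big)$ is strictly below $W+c$ on $\operatorname{dom}h_i$.*
2. *$\Phi^n\big(\min(U,f_1,\dots,f_r)\big)\le W+c$.*

*Proof.* By monotonicity and (7), we may work in $\mathcal M$, with $\Psi$ in place of $\Phi$ and with $U=W+c+\Delta$.

**Selecting cycles.** Define the *spread* of a set by $\mathrm{sp}(Q)=\max_QW-\min_QW$. Greedily choose cycles $Q_1,Q_2,\dots$, each of minimum spread among the cycles disjoint from the earlier ones. At most $\nu$ are chosen. Every cycle meets a chosen cycle of no larger spread, namely the first one it meets. As every $n$-step path within $S^?$ contains a cycle, we obtain:

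$$
\text{every such path visits some }Q_i\text{ with }\mathrm{sp}(Q_i)\le\mathrm{var}.\tag{9}
$$

**Selecting a scale.** Form the complete graph on the chosen cycles, with edge lengths $\mathrm{sp}(Q_i\cup Q_j)$, and take a minimum spanning tree. It has fewer than $dp$ edges. Hence one of the $p$ intervals

$$
\big[\rho^{1-l/p},\ \rho^{1-(l+1)/p}\big),\qquad l=0,\dots,p-1,
$$

contains the lengths of at most $d-1$ tree edges. Call it $[g,G)$. Then $\rho\le g<G\le1$ and $g/G=\rho^{1/p}$.

Deleting the tree edges of length at least $G$ leaves components called *groups*. Deleting those of length at least $g$ leaves *clusters*. They have three properties.

- Each group contains at most $d$ clusters.
- Cycles in different groups satisfy $\mathrm{sp}(Q_i\cup Q_j)\ge G$, by minimality of the tree.
- A cluster containing $Q_i$ has spread at most $\nu g+\mathrm{sp}(Q_i)$. Indeed, it is either $Q_i$ alone or is connected by fewer than $\nu$ edges shorter than $g$.

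Call $Q_i$ *thin* if $\mathrm{sp}(Q_i)<G/2$. Each group defines a $d$-hypothesis whose domain is the union of its thin cycles. Its value at $x$ is the maximum of $W$ over the thin cycles in the cluster of $x$. Set

$$
\Delta=\frac{\kappa G}4,\qquad k_0=\Big\lfloor\frac{\nu g}\rho\Big\rfloor+1,\qquad k=k_0+n\nu\big(\lceil1/\kappa\rceil+1\big).
$$

**Proof of (1).** Fix a group with hypothesis $h$, a state $s$ on one of its thin cycles $Q$, and a $k$-step path from $s$ within $S^?$. Put $f=U\wedge(h+c)$.

Cut the path after its first $k_0$ steps into segments of $n$ steps. Assign a chosen cycle to each segment by (9). Some $Q_i$ is assigned to at least $\lceil1/\kappa\rceil+1$ segments. Take the prefix ending at a state $x\in Q_i$ in the last of these segments. It satisfies

$$
\mathrm{var}\ge\mathrm{sp}(Q_i)/\kappa,\qquad\Gamma>\nu g+\kappa\cdot\mathrm{var}.
$$

If $Q_i$ is thin and belongs to the group, then

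$$
f(x)\le h(x)+c\le W(x)+c+\nu g+\mathrm{sp}(Q_i)<W(x)+c+\Gamma.
$$

Otherwise $\mathrm{var}\ge G/4$. If $Q_i$ is not thin, this is immediate. If it belongs to another group, it follows from

$$
G\le\mathrm{sp}(Q)+|W(s)-W(x)|+\mathrm{sp}(Q_i)<G/2+2\,\mathrm{var}.
$$

Then $\Gamma>\Delta$, and again $f(x)\le U(x)<W(x)+c+\Gamma$. Lemma 5.3 proves (1).

**Proof of (2).** By (1), the vector $\min(U,f_1,\dots,f_r)$ is strictly below $W+c$ on all thin cycles. By (9), an $n$-step path within $S^?$ either visits a thin cycle or has variation at least $G/2$. In the latter case its gain exceeds $\Delta$. Lemma 5.3 applies in both cases.

**Counting rounds.** Since $g\ge\rho$ and $1/\kappa\ge16$, we have $k+n\le2n\nu g/(\kappa\rho)$ and $\lceil1/\Delta\rceil\le8/(\kappa G)$. Their product is at most $16n\nu\kappa^{-2}\rho^{1/p-1}=N^*$. ∎

*Proof of Theorem 5.1.* Initially, $\mathbf 1\le W+\lceil1/\Delta\rceil\Delta$. Given an unconditional bound $U\le W+c+\Delta$ with $c\ge0$, run all hypotheses $h_i+c$ in parallel for $k$ rounds. By Lemma 5.4(1), all can be closed. By Lemma 5.4(2), another $n$ rounds give the bound $W+c$. After $\lceil1/\Delta\rceil$ repetitions we obtain $W\le V+\varepsilon/2$. The mirror derivation runs in parallel. ∎

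**Corollary 5.5.** *Fix $1\le d\le\nu\le n$ and $0<\varepsilon<1/8$. Consider SG with at most $n$ undecided states, at most $\nu$ disjoint cycles, and absorption time at most $T$. As $T\to\infty$, the optimal worst-case number of iterations of a $d$-scheme is*

$$
\boxed{\ \Theta\big(T^{\,1-1/\lceil\nu/d\rceil}\big).\ }
$$

*Proof.* Apply Theorem 4.1 with $\nu$ states, and Theorem 5.1. ∎

### 5.4 Algorithm

The hypotheses above depend on the unknown value. For $d=1$, they can be replaced by a greedy search. We write $\theta_C$ for the hypothesis equal to $\theta$ on $C$.

**Algorithm 1** (SVI with local bounds).

*Procedure* $\mathrm{Phase}(U,k',\eta)$:

1. For each $s\in S^?$:
   - Set $\theta\gets U(s)-\eta$ and $C\gets S^?$.
   - Repeat $C\gets\{x\in C:\Phi^{k'}(U\wedge\theta_C)(x)<\theta\}$ until $C$ is stable.
   - Set $U'(s)\gets\theta$ if $s\in C$, and $U'(s)\gets U(s)$ otherwise.
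2. Return $\Phi^{k'}U'$.

*Main loop.* Initialize $U\gets\mathbf 1$ and $L\gets\mathbf 0$. For $m=1,2,\dots$ and $a=0,\dots,m$:

1. Apply $\mathrm{Phase}(\cdot,2^a,2^{a-m})$ to $U$, and its mirror to $L$, each $2^{m-a}$ times.
2. If $U-L\le2\varepsilon$, return $(U+L)/2$.

**Theorem 5.6.** *On every SG, Algorithm 1 returns an $\varepsilon$-approximation of $V$. It evaluates $\Phi$ and its mirror $O(n^2N^*\log N^*)$ times in total, where $N^*$ is the bound of Theorem 5.1 for $d=1$.*

*Proof.* **Correctness.** When $C$ is stable, the hypothesis $\theta_C$ can be closed. By Lemma 3.3, the invariant $L\le V\le U$ holds throughout.

**Progress.** Call $C_0$ *valid* if $\Phi^{k'}(U\wedge\theta_{C_0})<\theta$ on $C_0$. If $C_0\subseteq C$, then $U\wedge\theta_C\le U\wedge\theta_{C_0}$. By monotonicity, the greedy search never removes a state of a valid set.

Take $k$, $\Delta$ and $h_i$ from Lemma 5.4. Suppose that $k'\ge k+n$, $2\eta\le\Delta$, and $U\le W+c+2\eta$ with $c\ge0$. Let $\theta_i$ be the constant value of $h_i+c$. By Lemma 5.4(1) and (1), the set $\operatorname{dom}h_i$ is valid for every $\theta\ge\theta_i$.

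Consider $s\in\operatorname{dom}h_i$. If $U(s)-\eta\ge\theta_i$, the search succeeds, and

$$
U'(s)=U(s)-\eta\le W(s)+c+\eta\le\theta_i+\eta .
$$

Otherwise $U(s)<\theta_i+\eta$ already. Therefore $U'\le\big(U\wedge(h_i+c)\big)+\eta$ for every $i$, and $U'\le U$. It follows that

$$
\Phi^kU'\le\min(U,f_1,\dots,f_r)+\eta .
$$

By Lemma 5.4(2), the phase returns a vector at most $W+c+\eta$. Thus $1/\eta$ phases yield $U\le W+\eta\le V+\varepsilon$.

**Cost.** Suitable powers of two $k'$ and $\eta$ are tried for some $m$ with $2^m\le8(k+n)/\Delta\le8N^*$. The same holds for $L$, and neither bound ever deteriorates. A phase uses $O(n^2k')$ evaluations, so each pair $(m,a)$ costs $O(n^22^m)$. Summing over the pairs proves the claim. ∎

## 6. Conclusion

We have determined the worst-case effect of adding non-nested geometric series with constant bounds to value iteration. With one bound per series and $\nu$ disjoint cycles, the dependence on the absorption time can be reduced from $T$ to $T^{1-1/\nu}$, and no further. Markov chains already force this exponent, and a second player and end components do not increase it.

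The lower bound also identifies what a faster method must change: it must nest its series, let the number of bounds grow with the number of cycles, or use inferences outside Definition 3.2. We have not optimized the factors depending on $n$ and $\varepsilon$, nor evaluated Algorithm 1 experimentally. Determining the optimal exponent for each individual transition graph remains open.
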